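# A Short Proof of the Convergence Rate of Partial Conjugate Gradient Methods

Claude

*Autonomous unpublished manuscript*

*Abstract*—We give a short, self-contained proof of the rate of convergence theorem for Bertsekas's two partial conjugate gradient methods. The methods run in cycles of $s+1$ steps, on optimal control problems whose Hessian at the solution is a positive definite block diagonal matrix plus a positive semidefinite matrix of rank at most $s$. When the iterates converge to the solution and the line searches are exact, the scaled method is superlinear over cycles, and the unscaled method has a linear rate from which the $s$ largest eigenvalues are removed. The scaled method solves a linear-quadratic problem in one cycle. One passage to the limit replaces the usual perturbation estimates, and superlinear convergence then follows by counting dimensions. The proof needs two continuous derivatives rather than three. It covers the Fletcher–Reeves implementation, for which the original paper stated superlinear convergence as a conjecture.

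## I. Introduction

The conjugate gradient method is well understood on quadratic functions, and its local behavior on other functions is usually derived from that case. For cycles as long as the dimension of the problem, this was done by Cohen [4], McCormick and Ritter [5], and Lenard [6], among others. Luenberger [2], [3] showed that cycles of only $s+1$ steps remove the influence of the $s$ largest eigenvalues of the Hessian. Bertsekas [1] applied this result to a class of optimal control problems, and found a scaling that makes the convergence superlinear over cycles.

The argument in [1] locates the eigenvalues by an interlacing lemma, and then invokes Theorem 5.1 of [2]. For the scaled method it calls for a modification of the proof of that theorem, which is not written out. The superlinear rate is asserted for the implementation of [2], and is conjectured for the Fletcher–Reeves implementation.

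The laborious part of the classical analysis is the transfer from quadratic to nonquadratic functions. One estimates, step after step, how far the gradients, directions, and stepsizes depart from their quadratic behavior. These estimates must allow for a gradient that becomes very small in the middle of a cycle, since it then appears in a denominator.

In this paper we show that no such estimates are needed. A cycle that fails to reduce the cost error by a large factor cannot contain a very small gradient, because the cost is monotone. A sequence of such cycles, magnified about the solution, therefore has a subsequence that converges to an *exact* cycle for a quadratic function. For the scaled method, this limit would contain $s+2$ nonzero orthogonal vectors in a space of dimension at most $s+1$, which is impossible.

Magnification followed by compactness is a familiar device in analysis, although we have not seen it applied to these methods. The facts about quadratic functions are classical, and we prove them again so that the argument is complete. The orthogonality of the gradients and formula (10) are due to Hestenes and Stiefel [7], and the polynomial in (12) is the one used by Luenberger [3]. Our argument does not yield the quadratic order that [4] and [6] obtain for full cycles under stronger smoothness assumptions, and no such order is asserted in [1].

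Sections II and III describe the problem, the methods, and the theorem. Section IV contains the whole proof. Section V extends it to other implementations.

## II. The Class of Optimal Control Problems

The problem of [1] is to minimize

$$J(u)=G(x_N)+\sum_{i=0}^{N-1}l_i(u_i) \tag{1}$$

over $u=(u_0,\dots,u_{N-1})\in R^{\nu}$, $\nu=Nm$, where

$$x_{i+1}=A_ix_i+f_i(u_i),\qquad x_0\text{ given}. \tag{2}$$

Here $x_i\in R^n$, $u_i\in R^m$, and $n<\nu$. We take $G$, $l_i$, and $f_i$ to be twice continuously differentiable. A prime denotes the transpose.

Put $\Phi_i=A_{N-1}\cdots A_{i+1}$, with $\Phi_{N-1}=I$. Then $x_N$ equals a constant plus $\sum_i\Phi_if_i(u_i)$, and the chain rule gives

$$\nabla^2J(u)=D(u)+M(u)\,\nabla^2G(x_N)\,M(u)', \tag{3}$$

where $M(u)'$ is the Jacobian of $x_N$ with respect to $u$. The matrix $D(u)$ is block diagonal. Its $i$th block is the Hessian with respect to $u_i$ of the Hamiltonian $l_i(u_i)+p_{i+1}'[A_ix_i+f_i(u_i)]$, with the adjoint vector $p_{i+1}=\Phi_i'\nabla G(x_N)$ held fixed.

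As in [1], let $u^*$ be a stationary point at which $D=D(u^*)$ is positive definite and $\nabla^2G(x_N^*)$ is positive semidefinite. Let $s$ be an integer with $\operatorname{rank}\nabla^2G(x_N^*)\le s\le n$. Then

$$Q:=\nabla^2J(u^*)=D+L,\qquad D>0,\quad L\ge0,\quad \operatorname{rank}L\le s<\nu. \tag{4}$$

This is the only feature of the control problem that the proof uses. We write $0<\lambda_1\le\dots\le\lambda_\nu$ for the eigenvalues of $Q$.

## III. The Algorithms and Their Rate of Convergence

A *cycle* starts from a point $u^0$ and uses a fixed symmetric positive definite matrix $S$. With $g_j=\nabla J(u^j)$ and $d_0=-Sg_0$, it generates $u^1,\dots,u^{s+1}$ by the Fletcher–Reeves formulas [8]

$$u^{j+1}=u^j+t_jd_j,\qquad d_{j+1}=-Sg_{j+1}+\beta_jd_j,\qquad \beta_j=\frac{g_{j+1}'Sg_{j+1}}{g_j'Sg_j}. \tag{5}$$

The stepsize $t_j$ comes from an exact line search, of which we use only the two properties

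$$J(u^{j+1})\le J(u^j),\qquad g_{j+1}'d_j=0. \tag{6}$$

The computation stops if a gradient vanishes. Otherwise the next cycle starts from $u^{s+1}$.

*Partial Conjugate Gradient Method:* Every cycle uses $S=I$. We call this the unscaled method.

*Scaled Partial Conjugate Gradient Method:* Each cycle uses $S=D(u^0)^{-1}$, where $u^0$ is its own starting point. If $D(u^0)$ is not positive definite, which cannot happen near $u^*$, any positive definite $S$ is used.

Let $u^{k,0},\dots,u^{k,s+1}$ be the points of the $k$th cycle, let $S_k$ be its matrix, and put

$$r_k=\frac{J(u^{k,s+1})-J(u^*)}{J(u^{k,0})-J(u^*)}.$$

The following proposition is the main result of [1].

*Proposition 1:* Let the assumptions of Section II hold. In a) and c), suppose that the iterates converge to $u^*$ without reaching it.

a) For the scaled method, $r_k\to0$.

b) If the $f_i$ are linear and $G$ and the $l_i$ are quadratic, the scaled method reaches $u^*$ from any starting point in at most $s+1$ steps.

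c) If $0<a\le b$ and $\lambda_1,\dots,\lambda_{\nu-s}\in[a,b]$, then for the unscaled method

$$\limsup_{k\to\infty}r_k\le\left(\frac{b-a}{b+a}\right)^2\prod_{i=\nu-s+1}^{\nu}\left(1-\frac a{\lambda_i}\right)^2\le\left(\frac{b-a}{b+a}\right)^2. \tag{7}$$

One may take $a$ and $b$ to be the smallest and largest eigenvalues of $D$.

## IV. Proof of the Rate of Convergence

We first normalize. Subtract $J(u^*)$ from $J$ and substitute $u=u^*+Tz$, with $T=I$ for the unscaled method and $T=D^{-1/2}$ for the scaled method. Gradients are multiplied by $T$, directions by $T^{-1}$, and $S$ becomes $T^{-1}ST^{-1}$. Relations (5) and (6) keep their form, and $r_k$ is unchanged. For the scaled method the Hessian becomes $I+TLT$. Returning to the original letters, we may assume that

$$u^*=0,\qquad J(0)=0,\qquad S_k\to I,\qquad\text{and, for the scaled method, }Q=I+L. \tag{8}$$

Let $q(y)=\frac12y'Qy$. By a *quadratic cycle* we mean points $y^0,\dots,y^{s+1}$ that satisfy (5) and (6) with $q$ in place of $J$ and with $S=I$. In such a cycle

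$$g_j=Qy^j,\qquad g_{j+1}=g_j+t_jQd_j. \tag{9}$$

*Proposition 2:* If $r=\limsup r_k>0$, there is a quadratic cycle, with $g_0,\dots,g_{s+1}$ all nonzero, such that $q(y^0)=1$ and $q(y^{s+1})=r$.

*Proof:* By Taylor's theorem,

$$J(u)=q(u)+o(\|u\|^2),\qquad \nabla J(u)=Qu+o(\|u\|).$$

Put $\epsilon_k=J(u^{k,0})^{1/2}$. For some $c>0$ and all large $k$, monotonicity gives $c\|u^{k,j}\|^2\le J(u^{k,j})\le\epsilon_k^2$. We can therefore pass to a subsequence along which $r_k\to r$ and $u^{k,j}/\epsilon_k\to y^j$ for $j=0,\dots,s+1$. Then

$$J(u^{k,j})/\epsilon_k^2\to q(y^j),\qquad \nabla J(u^{k,j})/\epsilon_k\to Qy^j=:g_j.$$

Hence $1=q(y^0)\ge\dots\ge q(y^{s+1})=r>0$, so *no $g_j$ is zero*.

It follows that the coefficients $\beta_j$ of the $k$th cycle converge to $\|g_{j+1}\|^2/\|g_j\|^2$. Its directions, divided by $\epsilon_k$, thus converge to the vectors $d_j$ given by (5) with $S=I$, and (6) yields $g_{j+1}'d_j=0$. This implies $g_j'd_j=-\|g_j\|^2$, so $d_j\ne0$. The steps and the directions, both divided by $\epsilon_k$, converge, and the latter have nonzero limits. So the stepsizes converge to numbers $t_j$ with $y^{j+1}=y^j+t_jd_j$. Q.E.D.

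*Proposition 3:* If $g_0,\dots,g_\ell$ are nonzero in a quadratic cycle, where $\ell\le s$, then $g_0,\dots,g_{\ell+1}$ are mutually orthogonal.

*Proof:* Dividing the recursion for $d_{j+1}$ by $\|g_{j+1}\|^2$ and summing gives

$$d_j=-\|g_j\|^2\sum_{i=0}^j\frac{g_i}{\|g_i\|^2}. \tag{10}$$

Suppose that $g_0,\dots,g_j$ are mutually orthogonal, with $j\le\ell$. By (10), $g_i'd_j$ has the same value for all $i\le j$. So for $i<j$,

$$0=(g_{i+1}-g_i)'d_j=t_i\,d_i'Qd_j,$$

and $t_i\neq0$ because $g_{i+1}\ne g_i$. Also $g_j'd_i=0$ by (10). Therefore

$$g_{j+1}'d_i=g_j'd_i+t_j\,d_j'Qd_i=0,\qquad i<j,$$

while $g_{j+1}'d_j=0$ by (6). By (10), $d_0,\dots,d_j$ and $g_0,\dots,g_j$ have the same span, which completes the induction. Q.E.D.

*Proof of Proposition 1:* a) Here $Q=I+L$. If $\limsup r_k>0$, take the cycle given by Proposition 2. The subspace

$$\operatorname{span}\{g_0\}+\operatorname{range}L \tag{11}$$

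is invariant under $Q$. By (5) and (9), it contains all the $d_j$ and $g_j$. Its dimension is at most $s+1$, yet by Proposition 3 it contains the $s+2$ nonzero orthogonal vectors $g_0,\dots,g_{s+1}$. This is a contradiction.

b) Now $D(u)$ is constant, so after the normalization $J=q$ and $S=I$. The first cycle is itself a quadratic cycle. If none of its gradients vanished, we would obtain the same contradiction.

c) We may assume $r=\limsup r_k>0$ and take the cycle given by Proposition 2. By (5) and (9), the subspace

$$V=\operatorname{span}\{Qy^0,\dots,Q^{s+1}y^0\}$$

contains $g_j$ and $d_j$ for $j\le s$. By Proposition 3, the vectors $g_0,\dots,g_s$ form a basis of $V$, and $g_{s+1}$ is orthogonal to $V$. Thus $y^{s+1}$, which lies in $y^0+V$, minimizes $q$ over that set. The set also contains $P(Q)y^0$, where

$$P(\lambda)=\left(1-\frac{2\lambda}{a+b}\right)\prod_{i=\nu-s+1}^{\nu}\left(1-\frac\lambda{\lambda_i}\right). \tag{12}$$

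Expanding $y^0$ in eigenvectors of $Q$ and using $q(y^0)=1$, we obtain

$$r=q(y^{s+1})\le q\big(P(Q)y^0\big)\le\max_{1\le h\le\nu}P(\lambda_h)^2.$$

The polynomial vanishes at the $s$ largest eigenvalues. At each remaining eigenvalue, its first factor has modulus at most $(b-a)/(b+a)$, and the factor with index $i$ lies in $[0,\,1-a/\lambda_i]$. This proves (7).

Finally, let $a$ and $b$ be the extreme eigenvalues of $D$. Since $Q\ge D$, we have $\lambda_1\ge a$. Orthonormal eigenvectors for $\lambda_{\nu-s},\dots,\lambda_\nu$ span a space of dimension $s+1$, which contains a unit vector $v$ with $Lv=0$. Hence $\lambda_{\nu-s}\le v'Qv=v'Dv\le b$. Q.E.D.

The proof does not use the fact that the cycles are consecutive. So if $\rho$ exceeds the bound in a) or c), every cycle contained in a sufficiently small ball about $u^*$ has ratio at most $\rho$; otherwise the proof would apply to a sequence of exceptions. Suppose that the line search never crosses a point of higher cost than its starting point. Then iterates started close enough to $u^*$ remain in that ball, and the choice $\rho<1$ shows that they converge to $u^*$.

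The last paragraph of the proof also gives part a) of the eigenvalue result in [1, Proposition 1]. Part c) of that result follows from $aI+L\le Q\le bI+L$. Part b), which states that the $\operatorname{rank}\nabla^2G(x_N^*)$ largest eigenvalues of $Q$ are at least the largest eigenvalue of $D$, is not needed. In fact it can fail.

*Example 1:* Take $N=3$, $m=1$, $n=2$, and $A_i=I$. Let $f_0(v)=(v,0)'$, $f_1(v)=(0,v)'$, $f_2=0$, and

$$J=\tfrac12\big(\|x_3\|^2+u_0^2+u_1^2+3u_2^2\big).$$

The rank is two, $D=\operatorname{diag}(1,1,3)$, and $Q=\operatorname{diag}(2,2,3)$. The second largest eigenvalue of $Q$ is less than $3$.

## V. Other Implementations

The implementation of [2] is not written out in [1], and we have not had access to the full text of [2]. We therefore show that Proposition 1 holds for each of the customary implementations. Since the quadratic cycle is the same for all of them, the work lies only in extending Proposition 2.

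### Other Coefficients and Stepsizes

Let $\Delta_j=g_{j+1}-g_j$, and let $F$ denote the Hessian of $J$ at any point of the current cycle. The coefficient $\beta_j$ may be replaced by any of

$$\frac{g_{j+1}'S\Delta_j}{g_j'Sg_j},\qquad \frac{g_{j+1}'S\Delta_j}{d_j'\Delta_j},\qquad \frac{g_{j+1}'SFd_j}{d_j'Fd_j}. \tag{13}$$

These are the formulas of Polak and Ribière [9], Hestenes and Stiefel [7], and Daniel [10]. The line search may also be replaced by the step

$$t_j=-g_j'd_j/d_j'Fd_j. \tag{14}$$

All these formulas keep their form under the normalization (8).

Late cycles remain monotone under (14). Indeed, for $h=t_jd_j$ and some $\xi$ between $u^j$ and $u^{j+1}$,

$$J(u^j+h)-J(u^j)=-h'Fh+\tfrac12h'\nabla^2J(\xi)h\le0,$$

because both matrices tend to $Q>0$. We therefore obtain the limits $y^j$ and $g_j\neq0$ exactly as in Proposition 2.

Suppose inductively that the directions up to index $j$, divided by $\epsilon_k$, converge, and that the limits $y^0,\dots,y^j$ and $d_0,\dots,d_j$ begin a quadratic cycle. Then $g_j'd_j=-\|g_j\|^2\neq0$. As before, the stepsize converges and $y^{j+1}=y^j+t_jd_j$. Either stepsize rule gives $g_{j+1}'d_j=0$ in the limit, so Proposition 3 gives $g_{j+1}'g_j=0$. The limits thus satisfy

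$$g_{j+1}'\Delta_j=\|g_{j+1}\|^2,\qquad d_j'\Delta_j=\|g_j\|^2,\qquad \Delta_j=t_jQd_j,\qquad t_j\ne0.$$

Each quotient in (13) consequently tends to $\|g_{j+1}\|^2/\|g_j\|^2$, which completes the induction. The same identities show that these implementations coincide when $J$ is quadratic, so part b) holds as well.

### Parallel Tangents

In this implementation, a line search from $u^j$ along $-Sg_j$ produces a point $v^j$. One sets $u^1=v^0$, and for $j\ge1$ obtains $u^{j+1}$ by a line search from $v^j$ along the line through $u^{j-1}$. We count the $v^j$ among the iterates that converge to $u^*$.

The cost is again monotone, so we may also arrange that $v^{k,j}/\epsilon_k\to w^j$. Since $g_j\ne0$, the first search passes to the limit. For $j\ge1$ it gives $q(w^j)<q(y^j)\le q(y^{j-1})$. Thus $w^j\ne y^{j-1}$, and the second search passes to the limit too.

The limit is therefore a parallel tangents cycle for $q$. On a positive definite quadratic function, parallel tangents and conjugate gradients generate the same points [3, Ch. 8]. Proposition 2 and part b) follow.

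## VI. Conclusions

The rate of convergence of partial conjugate gradient methods can be established without comparing an actual cycle with a quadratic one. Monotonicity keeps the gradients of a slow cycle away from zero, and compactness then produces an exact quadratic cycle with the limiting ratio.

The proof applies to any twice continuously differentiable function with a stationary point at which the Hessian has the form (4). For superlinear convergence it requires only that the scaling matrices tend to $D^{-1}$. It therefore also covers finite difference approximations of $D$ whose errors tend to zero.
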